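\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\DTV}{\Delta_{\mathrm{TV}}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\textbf{Part #1. #2}\par\smallskip}

\title{On the Optimal Convergence Rate of Subsampling with Noisy Density Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
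\maketitle

\begin{abstract}
\citet{shang2023} analyzes the generalized Diversity Subsampling (g-DS) algorithm when the data density is observed at each of $N$ data points with a relative Gaussian error of size $\sigma$, and obtains a polynomial convergence rate when $\sigma$ vanishes polynomially. We ask what this noise costs the best selection rule, and whether it has to vanish at all. Suppose that the noise level is known and that the ratio of the data density to the target is bounded above and below. We show that the largest subsample that can imitate an i.i.d.\ sample from the target has size of order $N/(1+\sigma\sqrt{\log N})$. For smaller sizes $n$, the minimax error, both pointwise and in total variation, is
\[
\exp\Big\{-\Theta\Big(\frac{N^2}{\sigma^2\,n\,(n+\log N)}\Big)\Big\}.
\]
No smoothness is assumed. At a fixed noise level, the optimal error for one point is therefore $\exp\{-\Theta(N^2/\log N)\}$, while the error of g-DS is of order $1/\log N$. If the noise level is an unknown function of location, no rule has worst-case error of smaller order than $\sigma^2$.
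\end{abstract}

\section{Introduction}
A data set often follows one distribution when a subsample following another is wanted, for example a uniform one for a space-filling design \citep{shang2022}. The data density is needed to correct the mismatch, and it is rarely available without error. This paper determines how much accuracy, and how many points, must be lost to that error in the noise model of \citet{shang2023}.

Let $\bX_1,\dots,\bX_N\in\mathbb{R}^q$ be independent and identically distributed (i.i.d.) with an unknown probability density function (p.d.f.) $f$, and let $g$ be a known target p.d.f. We consider all procedures of the following form:
\begin{enumerate}
\item Receive one noisy value $\hat f_N(\bX_i)$ of $f(\bX_i)$ for each $i=1,\dots,N$;
\item Using the data, these values and auxiliary randomness, return $n$ data points with distinct indices.
\end{enumerate}
We call the second step a \emph{selection rule}. The g-DS algorithm is the rule that draws without replacement with weights $g/\hat f_N$. With exact density values its error is $O(N^{-1})$ for fixed $n$ \citep{skare2003}. With unbiased Gaussian noise of relative size $N^{-r_2}$, $r_2>1/3$, \citet{shang2023} gives the rate $O(N^{-\min\{2r_2,1\}})$. For related resampling schemes, \citet{thams2023} justify subsamples of size $o(\sqrt N)$ when the weights are known or accurately estimated.

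Optimal selection rules have been studied for exact weights and $n=1$. \citet{block2023} find the optimal error under divergence constraints, and \citet{shin2026} show that the minimax total variation error under the single constraint $g/f\le B$ is $(1-1/B)^N$. Random weights are harmless if they are nonnegative and unbiased \citep{andrieu2009}, but here the noise is in the denominator, and there is no general way to obtain a nonnegative unbiased estimator of a reciprocal \citep{jacob2015}. For a positive normal mean with known variance such an estimator exists, but it is unbounded and has no moment of order above one \citep{voinov1993,andrews2017}. In our model the variance is also unknown, since it is proportional to $f^2$. Recent high-accuracy samplers for noisy evaluations \citep{chen2026,sanderski2026} request fresh evaluations as needed, which a selection rule cannot do. To our knowledge, the optimal selection error from one noisy value per point has not been studied. The next section states our assumptions and gives matching upper and lower bounds for it.

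\section{Assumptions and Main Results}\label{sec-results}
We work under a noise model (Assumption~\ref{as-noise}) and a bound on the density ratio (Assumption~\ref{as-ratio}). Theorem~\ref{main} contains the upper and lower bounds.

\begin{assumption}[Noisy Density Values]\label{as-noise}
Let $S=\{g>0\}$. For $i=1,\dots,N$,
\[
\hat f_N(\bX_i)=f(\bX_i)\big(1+\sigma_N(\bX_i)W_i\big),
\]
where the $W_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the data. The Borel function $\sigma_N:S\to[0,\sigma]$ is known, and $0<\sigma\le\beta$ for a constant $\beta$. The number $\sigma$ may depend on $N$ in any way.
\end{assumption}

This is Assumption 1 of \citet{shang2023} with the bias $\tau_N$ set to zero and no decay required of the noise. A known bias is removed by dividing $\hat f_N$ by $1+\tau_N$.

\begin{assumption}[Bounded Density Ratio]\label{as-ratio}
For a known constant $B>1$, we have $B^{-1}g\le f\le Bg$.
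\end{assumption}

Denote by $p_N^n$ the joint p.d.f.\ of the selected points. We use the pointwise error of \citet{shang2023} and the total variation error,
\[
\Delta_\infty=\operatorname*{ess\,sup}_{S^n}\left|\frac{p_N^n(\bz_1,\dots,\bz_n)}{\prod_{k=1}^n g(\bz_k)}-1\right|,
\qquad
\DTV=\frac12\int\big|p_N^n-g^{\otimes n}\big|\le\Delta_\infty .
\]
Throughout, $c$ and $C$ are positive constants that depend only on $B$ and $\beta$ and may change from line to line. Suprema over $f$ run over all p.d.f.s satisfying Assumption~\ref{as-ratio}.

\begin{theorem}[Optimal convergence rate]\label{main}
Suppose that Assumptions~\ref{as-noise} and~\ref{as-ratio} hold. Let $g$ be any p.d.f., let $1\le n\le N$, and put
\[
\Lambda=\frac{N^2}{\sigma^2\,n\,(n+\log N)}.
\]
\begin{enumerate}
\item[(i)] If $N\ge Cn$, there is a selection rule with $\sup_f\Delta_\infty\le\exp(ne^{-c\Lambda})-1$.
\item[(ii)] If $\sigma_N\equiv\sigma$, every selection rule has $\sup_f\DTV\ge e^{-C\Lambda}$.
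\item[(iii)] If $\sigma_N\equiv\sigma$, every selection rule has $\sup_f\DTV\ge 1-n^{-1}e^{C\Lambda}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app-main}. The next three statements are proved in Appendix~\ref{app-rest}.

\begin{corollary}[Largest subsample size]\label{cor-size}
Let $n^*=N/(1+\sigma\sqrt{\log N})$ and $N\to\infty$. If $n\le cn^*$, some selection rule has $\sup_f\Delta_\infty\to0$. If $Cn^*\le n\le N$ and $\sigma_N\equiv\sigma$, every selection rule has $\sup_f\DTV\to1$.
\end{corollary}

\begin{remark}
When $N\ge Cn$ and $\Lambda\ge C\log n$, the minimax error is $e^{-\Theta(\Lambda)}$ in both senses. For fixed $n$ and $\sigma\asymp N^{-r_2}$, it is $\exp\{-\Theta(N^{2+2r_2}/\log N)\}$ for every $r_2\ge0$, so the noise need not vanish. The noise does limit the subsample size: a fixed fraction of the data can be kept if and only if $\sigma=O(1/\sqrt{\log N})$.
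\end{remark}

\begin{remark}
The rule in (i) changes both the weights and the way they are used. Its weights are bounded and decay like $|\hat f_N/g|^{-1-p}$, for a particular exponent $p\in(0,1)$ determined by the noise level. It applies them in a short sequence of rejection steps. In each step, the event that too few points are accepted is absorbed into an event of almost exactly known probability, so that it causes almost no bias.
\end{remark}

For comparison, we give the behavior of g-DS at a fixed noise level. Since $\hat f_N$ can be negative, we use the weights $g/|\hat f_N|$.

\begin{proposition}[g-DS at a fixed noise level]\label{prop-gds}
Let Assumptions~\ref{as-noise} and~\ref{as-ratio} hold with $f$ and $\sigma_N\equiv\sigma$ fixed. For g-DS with $n=1$, uniformly in $\bz\in S$,
\[
\frac{p_N^1(\bz)}{g(\bz)}-1=\frac{1}{\log N}\left\{\log\frac{f(\bz)}{g(\bz)}-\int_S g\log\frac fg+o(1)\right\}.
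\]
\end{proposition}

Unlike g-DS, the rule in Theorem~\ref{main} uses the function $\sigma_N$. This cannot be avoided.

\begin{proposition}[Unknown noise level]\label{prop-unknown}
Let $\sigma\le c$ and $1\le n\le N$. For every selection rule that is not given $\sigma_N$, there are a p.d.f.\ $f$ satisfying Assumption~\ref{as-ratio} and a function $\sigma_N:S\to\{0,\sigma\}$ such that $\DTV\ge c\sigma^2$.
\end{proposition}

\begin{remark}
The term $N^{-2r_2}$ in the rate of \citet{shang2023} is thus unavoidable when the noise level is an unknown function of location. By Theorem~\ref{main}, it disappears when that function is known.
\end{remark}

\section{Discussion}
We have determined, up to constant factors, the optimal error exponent and the largest subsample size under Gaussian noise in the density values. The sharp constants remain open. As in \citet{shang2023}, the noise is independent across data points and independent of the data, so the results do not apply directly to a density estimate fitted to the same data. Both the construction and the lower bounds use the Gaussian form of the noise, and it would be interesting to know what replaces the factor $\sqrt{\log N}$ for other noise laws.

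\appendix
\section{Proof of Theorem~\ref{main}}\label{app-main}
We need five lemmas: two for the upper bound and three for the lower bounds. Write $a=1/\sigma\ge1/\beta$, $R=N/n$, and $\xi=1+\sigma W$ with $W\sim\mathcal N(0,1)$. Let
\[
k(y)=\frac{a}{\sqrt{2\pi}}e^{-a^2(y-1)^2/2}=\sum_{j\ge0}k^{[j]}y^j
\]
be the p.d.f.\ of $\xi$. For a bounded Borel function $\psi$ and $\mu>0$, put
\[
\cL\psi(\mu)=\mu E[\psi(\mu\xi)]=\int_{\mathbb R}\psi(y)k(y/\mu)\dd y .
\]
The first lemma gives a bounded, positive and almost unbiased estimator of $1/\mu$ from the observation $\mu\xi$.

\begin{lemma}\label{lem-weight}
For each $\sigma\in(0,\beta]$ there are $p\in(0,1)$ and a function $\phi_\sigma(y)$, Borel in $(\sigma,y)$, such that
\[
c(1+|y|)^{-1-p}\le\phi_\sigma(y)\le C(1+|y|)^{-1-p}\quad(y\in\mathbb R),
\qquad
|\cL\phi_\sigma(\mu)-1|\le e^{-c\mu^2/\sigma^2}\quad(\mu\ge C).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-weight}]
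We first choose the exponent. Let $\kappa(y)=k(y)+\frac12k(-y)$ and
\[
\Psi(p)=\int_0^\infty\big(\kappa(y)-\kappa(0)\big)y^{-1-p}\dd y,\qquad 0<p<1 .
\]
This function is continuous and tends to $-\infty$ as $p\downarrow0$. For $0\le y\le1/3$, convexity gives
\[
\frac{\kappa(y)}{\kappa(0)}=e^{-a^2y^2/2}\Big(\tfrac23e^{a^2y}+\tfrac13e^{-a^2y}\Big)\ge e^{a^2(y/3-y^2/2)}\ge1+\frac{a^2y}{6}.
\]
Hence $\Psi(p)\ge3^p\kappa(0)\{a^2/(18(1-p))-1/p\}$, which is nonnegative at $p_0=18\beta^2/(1+18\beta^2)$. Let $p\in(0,p_0]$ be the smallest zero of $\Psi$. It is a Borel function of $\sigma$.

Let $\psi_0(y)$ equal $\max\{1,|y|\}^{-1-p}$ for $y\ge0$ and half of this for $y<0$. By scaling, $\int_0^\infty(\kappa(y/\mu)-\kappa(0))y^{-1-p}\dd y=0$. Therefore
\begin{equation}\label{eq-series}
\cL\psi_0(\mu)=\int_0^1\kappa(y/\mu)\dd y+\frac{\kappa(0)}p-\int_0^1\frac{\kappa(y/\mu)-\kappa(0)}{y^{1+p}}\dd y=\sum_{j\ge0}m_jk^{[j]}\mu^{-j},
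\end{equation}
where $m_j=\big(1+\frac12(-1)^j\big)\big(\frac1{j+1}-\frac1{j-p}\big)$. Since $p\le p_0$, we have $|m_j|\le C$ for $j\ge1$.

We next cancel the terms with $j\ge1$. Define
\[
J_j=\frac1{\pi j!}\int_0^\infty(-i\omega)^je^{i\omega-\omega^2/(2a^2)}\dd\omega .
\]
These are regularized versions of the reciprocal normal moments in \citet{shang2023}. Fourier inversion gives $\Re J_j=k^{[j]}$. Moving the contour to the segment $[0,ia^2]$ followed by a horizontal ray gives $\pi J_j=iP_j+Q_j$, with
\[
P_j=\frac1{j!}\int_0^{a^2}v^je^{-v+v^2/(2a^2)}\dd v,\qquad
Q_j=\frac{e^{-a^2/2}}{j!}\int_0^\infty(a^2-ix)^je^{-x^2/(2a^2)}\dd x .
\]
From $v^j/j!\le4^je^{v/4}$ we get $|Q_j|\le4^j\sqrt{2\pi}\,ae^{-7a^2/32}\le C4^je^{-a^2/5}$. Put $\theta_j=\Re J_j/J_j$, with $\theta_j=0$ if $J_j=0$, so that $|\theta_j|\le1$ and $\theta_jJ_j=k^{[j]}$.

If $j+1\le a^2/2$, Markov's inequality for the gamma law gives $P_j\ge1/2$. It follows that $|\theta_j|\le4|Q_j|$, by treating $|Q_j|\le1/4$ and $|Q_j|>1/4$ separately. If $j+1>a^2/2$, then $4^{j+1}e^{-a^2/5}\ge1$. So $|\theta_j|\le C4^je^{-a^2/5}$ for every $j$. The entire function
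\[
H(\omega)=\sum_{j\ge1}\theta_jm_j\frac{(-i\omega)^j}{j!}
\]
thus satisfies $H(0)=0$ and $|H|+|H'|+|H''|\le Ce^{4\omega-a^2/5}$ for $\omega\ge0$. Termwise integration is allowed by dominated convergence and gives
\begin{equation}\label{eq-cancel}
\frac\mu\pi\int_0^\infty H(\omega)e^{i\omega\mu-\mu^2\omega^2/(2a^2)}\dd\omega=\sum_{j\ge1}m_jk^{[j]}\mu^{-j}.
\end{equation}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $0<\gamma\le1/80$, let
\[
\Omega=\gamma a^2,\qquad G(\omega)=\chi(\omega/\Omega)H(\omega),\qquad
\psi_1(y)=\frac1\pi\Re\int_0^{2\Omega}G(\omega)e^{i\omega y}\dd\omega .
\]
With $L=Ce^{-a^2/10}$, we have $|G(\omega)|\le L\omega$, $|G'(0)|\le L$ and $|G''|\le L(1+1/\Omega)$. A direct estimate and two integrations by parts give
\[
|\psi_1(y)|\le CL(1+\Omega)\min\{\Omega^2,y^{-2}\}.
\]
Since $\min\{\Omega^2,y^{-2}\}\le\Omega^{1-p_0}|y|^{-1-p_0}$, it follows that
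\[
|\psi_1|/\psi_0\le CL(1+\Omega)(\Omega^2+\Omega^{1-p_0})\le C\gamma^{1-p_0}.
\]
Fix $\gamma$, depending only on $\beta$, so that this is at most $1/2$. Then $\psi=\psi_0-\psi_1$ lies between $\psi_0/2$ and $3\psi_0/2$.

By Fubini's theorem, $\cL\psi_1(\mu)$ is the real part of the left side of \eqref{eq-cancel} with $G$ in place of $H$. If $\mu^2\ge16/\gamma$ and $\omega\ge\Omega$, then $4\omega\le\mu^2\omega^2/(4a^2)$. For these $\mu$, \eqref{eq-series} and \eqref{eq-cancel} give
\[
|\cL\psi(\mu)-m_0k^{[0]}|\le C\mu e^{-a^2/5}\int_\Omega^\infty e^{-\mu^2\omega^2/(4a^2)}\dd\omega\le Ce^{-\gamma^2a^2\mu^2/4}.
\]
Finally, $c/\mu\le\cL\psi(\mu)\le3\mu/2$ for $\mu\ge1$, because $P(|\xi|\le2)\ge c$. Taking for $\mu$ a large constant shows that $c\le m_0k^{[0]}\le C$. The function $\phi_\sigma=\psi/(m_0k^{[0]})$ has the stated properties.
\end{proof}

The second lemma enlarges the event of having too few successes to an event whose probability hardly depends on the success rate. It uses the known fact that a linear code reduces the bias of independent bits \citep{lacharme2008}, together with the Gilbert--Varshamov argument.

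\begin{lemma}\label{lem-code}
Let $m\ge20n$. There are a set $\mathcal C\subset\{0,1\}^m$, containing every vector with fewer than $n$ ones, and a number $\delta\in(0,e^{-m/25}]$ with the following property. If $\boldsymbol b$ has i.i.d.\ entries equal to $1$ with probability $(1+\theta)/2$, then
\[
|P(\boldsymbol b\in\mathcal C)/\delta-1|\le(2^{10}|\theta|)^{m/20}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-code}]
By Hoeffding's inequality, a uniform vector in $\mathbb F_2^m$ has at most $m/20$ ones with probability at most $e^{-0.405m}<2^{-m/2}$. Let $d=\lfloor m/2\rfloor$. A union bound for a random matrix gives $G\in\mathbb F_2^{d\times m}$ such that $uG$ has more than $m/20$ ones for every $u\ne0$.

Let $V$ be the set of vectors with fewer than $n$ ones. Put $\mathcal C=\{\boldsymbol b:G\boldsymbol b\in GV\}$ and $\delta=2^{-d}|GV|$. Then $\delta\le2^{m-d}e^{-0.405m}\le e^{-m/25}$, since $m\ge20$. For every $x\in\mathbb F_2^d$,
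\[
2^dP(G\boldsymbol b=x)=1+\sum_{u\ne0}(-1)^{u\cdot x}(-\theta)^{|uG|},
\]
where $|uG|$ counts ones. The sum has absolute value at most $2^{m/2}|\theta|^{m/20}$. Averaging over $x\in GV$ proves the claim.
\end{proof}

From now on let $Y_i=\hat f_N(\bX_i)/g(\bX_i)$, and call $(f(\bx)/g(\bx),\sigma_N(\bx))$ the \emph{label} of $\bx$. Every selection rule defines a \emph{blind rule} on inputs $Y_1,\dots,Y_N$: draw $\bX_1,\dots,\bX_N$ i.i.d.\ from $g$, independently of the input, and apply the given rule to the pairs $(\bX_i,g(\bX_i)Y_i)$. The third lemma shows that the locations are of no use in the worst case.

\begin{lemma}\label{lem-blind}
Let $\mathcal D\subset[B^{-1},B]\times[0,\beta]$ be compact. Suppose that a selection rule has $\DTV\le\varepsilon$ whenever all labels lie in $\mathcal D$. Let $\nu$ be a law on $\mathcal D$ with $\int\mu\,\nu(\mathrm d\mu,\mathrm ds)=1$. Draw $(\mu_i,s_i)$ i.i.d.\ from $\pi=\mu\nu$, and let $Y_i=\mu_i(1+s_iW_i)$. Then the law of the $n$ labels selected by the blind rule is within $\varepsilon$ of $\nu^{\otimes n}$ in total variation.
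\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-blind}]
Choose Borel maps $U:S\to[0,1)$, taking $g$ to the uniform law, and $h:[0,1)\to\mathcal D$, taking the uniform law to $\nu$. Let $V_0,\dots,V_{L-1}$ be i.i.d.\ uniform on $[0,1)$, and give $\bx$ the label
\[
(\mu(\bx),s(\bx))=h\big((LU(\bx)+V_{\lfloor LU(\bx)\rfloor})\bmod 1\big).
\]
For every value of $V$, this map takes $g$ to $\nu$. Hence $f=\mu g$ is a p.d.f., and with $\sigma_N=s$ the selected labels are within $\varepsilon$ of $\nu^{\otimes n}$. The same holds after averaging over $V$.

On the event that the integers $\lfloor LU(\bX_i)\rfloor$ are distinct, the averaged joint law of the locations and labels coincides with $(g\otimes\pi)^{\otimes N}$. This event has probability at least $1-N^2/L$. Let $L\to\infty$.
\end{proof}

The lower bounds continue the error of a rule analytically to density ratios so extreme that no rule can handle them. Duality and complex analysis are used in a similar spirit, for a different problem, by \citet{psw2017}.

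For complex $\mu$ with $|\arg\mu|<\pi/4$, let $k_\mu(y)=k(y/\mu)/\mu$. The map $\mu\mapsto k_\mu$ is holomorphic with values in $L^1(\mathbb R)$, and $\cL\psi(\mu)=\mu\int\psi k_\mu$ extends $\cL\psi$ to this sector. Put $A=1+a^2\le Ca^2$ and $b=(1-1/B)/2$. For $T\ge\max\{2B,4/b\}$, $r\ge1$ and $\Re z>0$, define
\[
s_r(z)=\sqrt{1+\frac z{Ar^2}},\qquad u_r(z)=\frac{r(1+s_r(z))}T,\qquad\zeta_r(z)=A(s_r(z)-1),
\]
\[
M=AT^2,\qquad I=[(1-2b)^2M,\ (1-b)^2M].
\]
Note that $\Re s_r\ge1$. Directly from these definitions,
\begin{equation}\label{eq-basic}
|u_r|\le\frac{2r+|z|^{1/2}}T,\qquad|\zeta_r|\le\frac{|z|}{2r^2},\qquad
u_r(z)\in[B^{-1},1)\ \text{ if }z\in I\text{ and }r\le\frac{bT}4 .
\end{equation}

\begin{lemma}\label{lem-norm}
We have $1\le\|k_{u_r}\|_1=\|k_{1/u_r}\|_1\le e^{\Re\zeta_r}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-norm}]
A Gaussian integral gives $\|k_\mu\|_1=\rho^{1/2}e^{a^2(\rho-1)/4}\le e^{A(\rho-1)}$, where $\rho=1/\cos(2\arg\mu)\ge1$. Write $s_r=x+iy$, so that $x^2-y^2\ge1$. For $\mu=u_r$ or $\mu=1/u_r$,
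\[
\rho-1=\frac{2y^2}{(1+x)^2-y^2}\le\frac{2(x^2-1)}{2+2x}=x-1.\qedhere
\]
\end{proof}

The last lemma is a case of the classical two-constants theorem.

\begin{lemma}\label{lem-two}
Let $F$ be holomorphic on $\{\Re z>0\}$ with $|F|\le1$. Then $\sup_I|F|\ge|F(1)|^{CM}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-two}]
Let $h(z)=\int_{I/M}\log\big|\frac{z+tM}{z-tM}\big|\dd t$. On the closed half-plane, $h$ is continuous and $0\le h\le C_0$, where $C_0$ depends only on $B$. It is harmonic off $I$ and vanishes on the imaginary axis and at infinity. If $|F|\le\varepsilon$ on $I$, with $0<\varepsilon\le1$, the maximum principle gives $\log|F|\le C_0^{-1}h\log\varepsilon$. Since $tM>1$ on the range of integration, $h(1)\ge\int_{I/M}2(tM)^{-1}\dd t\ge c/M$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{main}]\leavevmode
\proofpart{1}{One rejection stage.}
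Let $\mu(\bx)=f(\bx)/g(\bx)$, and let $P_0$ be the law of a \emph{record} $(\bX_i,Y_i)$. Write $\bar y$ for $y$ clipped to $[-R,R]$, and define the weight at scale $T$ by
\[
w_T(\bx,y)=T\phi_{\sigma_N(\bx)}(T\bar y).
\]
Where $\sigma_N(\bx)=0$, we use $\phi_0(y)=1/\max\{1,|y|\}$, which satisfies Lemma~\ref{lem-weight} with $p=0$ and zero error. There is a constant $K\ge3$ such that, for $K\le T\le R$,
\begin{gather}
K^{-1}TR^{-4}\le w_T\le KT,\qquad K^{-1}\le w_{2T}/w_T\le K,\label{eq-range}\\
\big|\mu(\bx)E[w_T\mid\bX=\bx]-1\big|\le e^{-ca^2T^2}.\label{eq-bias}
\end{gather}
Both follow from Lemma~\ref{lem-weight}. For \eqref{eq-bias}, apply it at $T\mu(\bx)\ge T/B$, and note that clipping contributes at most $CTe^{-a^2(R/B-1)^2/2}$. Integrating \eqref{eq-bias} against $g$ gives $|Ew_T-1|\le e^{-ca^2T^2}$. Let $Q_T=w_TP_0/Ew_T$.

A \emph{trial} takes $\ell=\lceil KT\rceil$ unused records and accepts each independently with probability $\lambda w_T$, where $\lambda=1-2^{-1/\ell}\le1/\ell$. It succeeds if some record is accepted, and it then returns the first accepted record. Given success, this record has law $Q_T$. The success probability is
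\[
1-(1-\lambda Ew_T)^\ell=\frac{1+\theta}2,\qquad|\theta|\le2\ell\lambda|Ew_T-1|\le2e^{-ca^2T^2}.
\]

A \emph{stage} has parameters $T$ and $m\ge20n$, and a function $\alpha$ on $n$-tuples of records with values in $[e^{-m/25},1]$. Take $\mathcal C$ and $\delta$ from Lemma~\ref{lem-code}. The stage updates a current tuple $\bv$ as follows.
\begin{enumerate}
\item Run $m$ trials, and let $\boldsymbol b$ be the vector of success indicators.
\item If $\boldsymbol b\in\mathcal C$, keep $\bv$.
\item Otherwise, keep $\bv$ with probability $(\alpha(\bv)-\delta)/(1-\delta)$. With the remaining probability, replace it by the first $n$ returned records, which exist because $\boldsymbol b\notin\mathcal C$.
\end{enumerate}
With $\delta'=P(\boldsymbol b\in\mathcal C)$, the tuple is kept with probability $\alpha'=\alpha+(\delta'-\delta)(1-\alpha)/(1-\delta)$. Since $\alpha\ge\delta$, Lemma~\ref{lem-code} gives, for $T\ge C$,
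\begin{equation}\label{eq-keep}
|\alpha'/\alpha-1|\le|\delta'/\delta-1|\le e^{-ca^2mT^2}.
\end{equation}
Given $\boldsymbol b$, the returned records are i.i.d.\ from $Q_T$ and independent of $\bv$. So a stage transforms the law $\rho$ of the current tuple into
\begin{equation}\label{eq-update}
\alpha'\rho+\Big(1-\int\alpha'\dd\rho\Big)Q_T^{\otimes n}.
\end{equation}

\proofpart{2}{The selection rule, and the proof of (i).}
Let $K'=150\log K$ and $\gamma=1/(32KK')$. Let $j_*$ be the largest $j$ with $2^{j-1}\le\log R$. For $1\le j\le j_*$, set
\[
T_j=\frac{2^{j-1}\gamma R}{\log R},\qquad m_j=\big\lceil K'n(1+4^{1-j}\log R)\big\rceil,
\]
\[
\alpha_1(\bv)=\prod_{i=1}^n\frac{w_{T_1}(v_i)}{KT_1},\qquad
\alpha_j(\bv)=\prod_{i=1}^n\frac{w_{T_j}(v_i)}{Kw_{T_{j-1}}(v_i)}\quad(j\ge2).
\]
The rule starts from the first $n$ records, runs these stages in order, and returns the data points in the final tuple.

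If $R\ge C$, Part 1 applies to every $T_j$. By \eqref{eq-range}, $R^{-6n}\le\alpha_1\le1$ and $K^{-2n}\le\alpha_j\le1$ for $j\ge2$. Hence $\alpha_j\ge e^{-m_j/25}$ for all $j$. Summing two geometric series gives $\sum_jm_jT_j\le8K'\gamma N$. The rule therefore uses at most $n+2K\sum_jm_jT_j\le n+N/2\le N$ records. Also,
\[
a^2m_jT_j^2\ge\frac{\gamma^2a^2N^2}{n\log R}\ge c\Lambda,\qquad a^2T_{j_*}^2\ge ca^2R^2\ge c\Lambda .
\]

Let $\rho_j$ be the law of the tuple after stage $j$. Let $d_j$ be the oscillation (supremum minus infimum) of $\log(\mathrm d\rho_j/\mathrm dQ_{T_j}^{\otimes n})$, with the convention $Q_{T_0}=P_0$, so that $d_0=0$. The measure $\alpha_jQ_{T_{j-1}}^{\otimes n}$ is a multiple of $Q_{T_j}^{\otimes n}$. Adding a nonnegative constant to a positive function does not increase the oscillation of its logarithm. Thus \eqref{eq-keep} and \eqref{eq-update} give $d_j\le d_{j-1}+Ce^{-c\Lambda}$.

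The density of $\rho_{j_*}$ with respect to $Q_{T_{j_*}}^{\otimes n}$ integrates to one, so it lies between $e^{-d_{j_*}}$ and $e^{d_{j_*}}$. The $\bx$-marginal of $Q_T$ has p.d.f.\ $g(\bx)\mu(\bx)E[w_T\mid\bX=\bx]/Ew_T$. By \eqref{eq-bias},
\[
\big|\log(p_N^n/g^{\otimes n})\big|\le C(j_*+n)e^{-c\Lambda}.
\]
Since $j_*\le R\le2\beta^2\Lambda$ and $R\ge C$, the right side is at most $ne^{-c\Lambda}$ after decreasing $c$. This proves (i).

\proofpart{3}{A lower bound in terms of $N/n$, and the proof of (iii).}
Let $\sigma_N\equiv\sigma$, fix a selection rule, and put $\varepsilon=\sup_f\DTV$. We identify a label with its first coordinate. Let $\nu$ be uniform on $\mathcal U=[1-2b,1+2b]\subset[B^{-1},B]$. We claim that every Borel $\phi:\mathbb R\to[0,R]$ satisfies
\begin{equation}\label{eq-onepoint}
D(\phi):=\int|1-\cL\phi|\dd\nu\ge\eta:=e^{-CAR^2}.
\end{equation}
To see this, take $T=R\max\{6,2B,4/b\}$ and
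\[
F(z)=\big(1-\cL\phi(u_1(z))\big)\frac{e^{-\zeta_1(z)}}{2(1+z)} .
\]
By Lemma~\ref{lem-norm}, $|\cL\phi(u_1)|\le R|u_1|e^{\Re\zeta_1}$, so \eqref{eq-basic} gives $|F|\le1$. At $z=1$ we have $\cL\phi(u_1)\le3R/T\le1/2$ and $\zeta_1\le1/2$, so $F(1)\ge e^{-1/2}/8$. Lemma~\ref{lem-two} yields $\sup_I|F|\ge e^{-CM}$.

On $I$ we have $u_1\in\mathcal U$ and $u_1'\ge1/(2M)$, so $\int_I|F|\le CMD(\phi)$. Cauchy's estimate gives $|F'|\le C/M$ on $I$, so $\int_I|F|\ge cM\sup_I|F|^2$. Since $M\le CAR^2$, this proves \eqref{eq-onepoint}.

The functions $1-\cL\phi$ form a convex subset of $L^1(\nu)$ that avoids the open ball of radius $\eta$. By the Hahn--Banach theorem there is $h$ with $|h|\le1$ and $\int h(1-\cL\phi)\dd\nu\ge\eta$ for all these $\phi$. In the experiment of Lemma~\ref{lem-blind}, let $\bar h(y)=E[h(\mu_1)\mid Y_1=y]$. Then $\int h\,\cL\phi\dd\nu=E[\bar h(Y_1)\phi(Y_1)]$. The choice $\phi=R\boldsymbol 1_{\{\bar h>0\}}$ gives
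\[
R\,E[\bar h(Y_1)_+]\le\int h\dd\nu-\eta .
\]

Let $\bar H$ be the average of $h$ over the $n$ selected labels. Given all the $Y_i$ and the randomness of the blind rule, the labels are independent. So $\bar H$ has conditional variance at most $1/n$, and its conditional mean is at most $n^{-1}\sum_{i=1}^N\bar h(Y_i)_+$. This last variable has mean at most $\int h\dd\nu-\eta$ and variance at most $R/n$. Under $\nu^{\otimes n}$, the same statistic $\bar H$ has mean $\int h\dd\nu$ and variance at most $1/n$.

We compare first the two means, and then, by Chebyshev's inequality, the two probabilities of $\{\bar H\le\int h\dd\nu-\eta/3\}$. Lemma~\ref{lem-blind} gives
\[
\varepsilon\ge\frac\eta2,\qquad\varepsilon\ge1-\frac{27R}{n\eta^2}.
\]
If $n>\log N$, or if $N$ is bounded by a constant, then $AR^2\le C\Lambda$, and (ii) and (iii) follow. If $n\le\log N$, then $\Lambda\ge c\log n$, and (iii) is trivial for large $C$.

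\proofpart{4}{The logarithmic factor, and the proof of (ii).}
It remains to treat $n\le\log N$ with $N$ large. We build a holomorphic family of label laws that is admissible for $z\in I$. At $z=1$, it will be fairly likely that every data point has a label of very small target probability.

Take $T=K_1N/(n\log N)$, where the constant $K_1\ge1$ is chosen below. The constants that precede this choice do not depend on $K_1$. Since $T\ge N/\log^2N$, we may assume that $T$ is large, and in particular that $\sqrt T\le bT/4$. Let $r_*$ be the largest power of two not exceeding $bT/4$. Define
\[
O_1=e^{-\zeta_1},\qquad O_r=e^{-\zeta_r}-e^{-\zeta_{r/2}}\quad(r=2,4,\dots,r_*),\qquad O_0=1-e^{-\zeta_{r_*}},
\]
and put $u_0\equiv1-b$. Sums over $r$ run over $0,1,2,4,\dots,r_*$. We have $\sum_rO_r=1$, and $O_r\ge0$ for real $z>0$. We claim that
\begin{equation}\label{eq-low}
\sum_r|O_ru_r|\,\|k_{u_r}\|_1\le x(z):=\frac{C(1+|z|^{3/4})}T .
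\end{equation}
The term $r=1$ is at most $(2+|z|^{1/2})/T$, by Lemma~\ref{lem-norm} and \eqref{eq-basic}. The term $r=0$ is at most $\min\{2,|\zeta_{r_*}|\}\le|z|^{1/2}/r_*\le C|z|^{1/2}/T$.

For $r\ge2$, the identity $2(\Re s_r)^2=|s_r^2|+\Re s_r^2$ shows that $\Re\zeta_{r/2}\ge\Re\zeta_r$. Moreover $\zeta_{r/2}-\zeta_r=3zr^{-2}/(s_{r/2}+s_r)$. By Lemma~\ref{lem-norm},
\[
|O_r|\,\|k_{u_r}\|_1\le\big|1-e^{-(\zeta_{r/2}-\zeta_r)}\big|\le2\min\{1,|z|/r^2\}.
\]
Now $(2r+|z|^{1/2})\min\{1,|z|/r^2\}\le3|z|^{3/4}r^{-1/2}$, which is summable over powers of two. This proves \eqref{eq-low}.

Let $t=u_{\sqrt T}(z)$ and $\bar u=\sum_rO_ru_r$, and define
\[
\kappa_0=(1-t)\sum_rO_ru_rk_{u_r},\qquad\kappa_1=(1-\bar u)k_{1/t}.
\]
For $\iota\in\{0,1\}^N$ and $y\in\mathbb R^N$, let $\Gamma(\iota,y)$ be the probability that the blind rule with input $y$ selects only indices $i$ with $\iota_i=1$. The function
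\begin{equation}\label{eq-Phi}
\Phi(z)=\sum_{\iota}\int_{\mathbb R^N}\Gamma(\iota,y)\prod_{i=1}^N\kappa_{\iota_i}(y_i)\dd y-\big(t(1-\bar u)\big)^n(1-t\bar u)^{N-n}
\end{equation}
is holomorphic on $\{\Re z>0\}$. We estimate it in three places.

\emph{On $I$.} By \eqref{eq-basic}, $t$ and all the $u_r$ lie in $[B^{-1},1)$. Consider
\[
\nu=\frac1{1-t\bar u}\Big\{(1-t)\sum_rO_r\delta_{u_r}+t(1-\bar u)\delta_{1/t}\Big\},
\]
where $\delta_u$ is the point mass at $u$. This is a probability measure on $[B^{-1},B]$ with mean one. In the experiment of Lemma~\ref{lem-blind},
\[
\Phi(z)=(1-t\bar u)^N\big\{P(\text{all selected labels exceed }1)-\nu((1,B])^n\big\}.
\]
Hence $|\Phi|\le\varepsilon$ on $I$.

\emph{On the half-plane.} Write $x=x(z)$. We have $|\bar u|\le x$ by \eqref{eq-low} and $|t|\le1+x$ by \eqref{eq-basic}. By Lemma~\ref{lem-norm},
\[
\|\kappa_0\|_1+\|\kappa_1\|_1\le(2+x)x+(1+x)e^{\Re\zeta_{\sqrt T}}\le e^{3x+\Re\zeta_{\sqrt T}}.
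\]
The second term in \eqref{eq-Phi} has modulus at most $e^{2Nx}$. So $|\Phi|\le2\exp(3Nx+N\Re\zeta_{\sqrt T})$. Since $\Re(1+z)^{3/4}\ge c(1+|z|^{3/4})$, there is a constant $C_1$ such that
\[
F(z)=\tfrac12\Phi(z)\exp\Big\{-C_1\frac NT(1+z)^{3/4}-N\zeta_{\sqrt T}(z)\Big\}
\]
satisfies $|F|\le1$. It also satisfies $|F|\le\varepsilon$ on $I$.

\emph{At $z=1$.} Here $0<t\le3/\sqrt T$ and $0\le\bar u\le C/T$, so $\kappa_0$ and $\kappa_1$ are nonnegative. In \eqref{eq-Phi} we keep only $\iota=(1,\dots,1)$, for which $\Gamma=1$. For large $N$ and a constant $C_2\ge1$, this gives
\[
\Phi(1)\ge(1-\bar u)^N-t^n\ge e^{-C_2N/T}-N^{-n/3}.
\]
Choose $K_1=6C_2$. Then $e^{-C_2N/T}=N^{-n/6}$, and so $\Phi(1)\ge\frac12e^{-C_2N/T}$. Also $N\zeta_{\sqrt T}(1)\le N/(2T)$ by \eqref{eq-basic}, and $N/T\ge1$ for large $N$. Hence $F(1)\ge e^{-CN/T}$.

Lemma~\ref{lem-two} now gives
\[
\varepsilon\ge e^{-CMN/T}=e^{-CANT}\ge\exp\Big\{-\frac{CN^2}{\sigma^2n\log N}\Big\}\ge e^{-C\Lambda},
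\]
where the last step uses $n\le\log N$. This proves (ii).
\end{proof}

\section{Proofs of Corollary~\ref{cor-size} and Propositions~\ref{prop-gds} and~\ref{prop-unknown}}\label{app-rest}

\begin{proof}[Proof of Corollary~\ref{cor-size}]
Suppose that $n\le c_1n^*$. Then $R\ge1/c_1$ and
\[
\Lambda\ge\tfrac12\min\big\{c_1^{-2}\log N,\ N/(\beta^2\log N)\big\}.
\]
For small $c_1$ and large $N$, Theorem~\ref{main}(i) gives $\sup_f\Delta_\infty\le e^{1/N}-1$.

Suppose that $C_1n^*\le n\le N$ with $C_1\ge2$. Then $\sigma\sqrt{\log N}\ge1$, so $\Lambda\le a^2R^2\le4C_1^{-2}\log N$. Since $n\ge N/(1+\beta\sqrt{\log N})$, Theorem~\ref{main}(iii) gives the claim for large $C_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-gds}]
Let $\Sigma=\sum_{i=2}^N1/|Y_i|$, independent of $\xi$. By symmetry, $p_N^1(\bz)/g(\bz)=h(g(\bz)/f(\bz))$, where $h(t)=NE[(t+|\xi|\Sigma)^{-1}]$. Let $k_*(y)=k(y)+k(-y)$ be the p.d.f.\ of $|\xi|$, which is bounded and continuous. Then
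\begin{equation}\label{eq-hprime}
-h'(t)=E\left[\frac N\Sigma\int_0^\infty\frac{k_*(v/\Sigma)}{(t+v)^2}\dd v\right].
\end{equation}
Since $E[g(\bX_2)/f(\bX_2)]=1$, we have $P(1/|Y_2|>x)\sim k_*(0)/x$ as $x\to\infty$. Truncating the summands at $N\sqrt{\log N}$ changes $\Sigma$ with probability $o(1)$. The truncated sum has mean asymptotic to $k_*(0)N\log N$ and variance $O(N^2\sqrt{\log N})$. So $\Sigma/(N\log N)\to k_*(0)$ in probability.

Truncating instead at $\sqrt N$ and applying Chernoff's bound gives $P(\Sigma\le c_\sigma N\log N)\le e^{-c_\sigma\sqrt N}$ for some $c_\sigma>0$ and all large $N$. Together with $1/\Sigma\le|Y_2|$ and the Cauchy--Schwarz inequality, this shows that $N\log N/\Sigma$ is bounded in $L^2$. We may therefore pass to the limit in \eqref{eq-hprime}, and $-h'(t)\log N\to1/t$ uniformly on $[B^{-1},B]$. Hence $(h(t)-h(1))\log N\to-\log t$ uniformly. The identity $\int_Sg\,h(g/f)=1$ determines $h(1)$ and gives the result.
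\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-unknown}]
Let $\varepsilon$ be the supremum of $\DTV$ over the pairs $(f,\sigma_N)$ in the statement. Apply Lemma~\ref{lem-blind} with $\nu$ uniform on $\mathcal U\times\{0,\sigma\}$, where $\mathcal U=[1-2b,1+2b]$. Let
\[
\phi(y)=\sum_{i=1}^NP(\text{index }i\text{ is selected first}\mid Y_i=y)\ge0 .
\]
The first selected label has density $\mu E[\phi(\mu(1+sW))]$ with respect to $\nu$. Therefore
\[
\int_{\mathcal U}|y\phi(y)-1|\dd y+\int_{\mathcal U}|\cL\phi(\mu)-1|\dd\mu\le C\varepsilon .
\]
Let $\mathcal U'=[1-b,1+b]$. A change of variable shows that $\int_{\mathcal U'}k(y/\mu)\dd\mu\le C$ for $y\in\mathcal U$. Since $\phi\ge0$,
\[
2b+C\varepsilon\ge\int_{\mathcal U'}\int_{\mathcal U}\phi(y)k(y/\mu)\dd y\dd\mu\ge\int_{\mathcal U'}E\big[\xi^{-1};\,\mu\xi\in\mathcal U\big]\dd\mu-C\varepsilon .
\]
For $\mu\in\mathcal U'$, the event $|\sigma W|\le b/2$ implies $\mu\xi\in\mathcal U$. By the symmetry of $W$, the last expectation is at least $E[(1-\sigma^2W^2)^{-1};\,|\sigma W|\le b/2]$. This is at least $1+\sigma^2/2$ when $\sigma\le c$. Hence $\varepsilon\ge c\sigma^2$.
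\end{proof}

\end{document}
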